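# Structure-Preserving Prediction Markets beyond Decomposable Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial market maker using the *logarithmic market scoring rule (LMSR)* would like to store its prices in a Bayesian network whose structure no trade can break. Pennock and Xia [17] showed that a structure which survives all single-variable bets, from every compatible starting distribution, must be *decomposable*. They asked whether particular sets of securities can do better.

Our main result answers this question for networks with hidden variables, in markets that offer all single-variable bets and have efficiently computable opening weights. If the prices can be approximated in polynomial time, then one polynomial-size graph represents the price distribution *exactly* after every sequence of real-valued trades, with tables that can be approximated in polynomial time. The converse also holds. This covers subset betting on rankings, where exact pricing is #P-hard and decomposable networks need exponential size.

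We then obtain an exponential gap without hidden variables, using securities that pay 0, 1, 2 or 3 dollars. We exhibit markets in which each trade changes at most three small tables, although no decomposable network of subexponential size, with structure-preserving securities, matches their joint payoff distribution to within a small constant.

## 1 Introduction

A prediction market turns bets into forecasts. If a security paying \$1 when a certain horse finishes first trades at \$0.30, the market estimates a 30% chance of that event. Hanson's LMSR [9] keeps all such estimates consistent by maintaining one distribution over outcomes, and each trade reweights the outcomes according to the payoff of the traded security. In a *combinatorial* market this distribution is too large to list. A race of twenty horses already has more than $10^{18}$ outcomes.

Chen, Goel and Pennock [3] stored the distribution of a tournament market in a Bayesian network. Pennock and Xia [17] developed the general theory. They characterized the securities that preserve a decomposable network, and proved that only decomposable networks are preserved by all single-variable securities. Later work added asset management on junction trees [18], or turned to other tools such as geometric data structures [10].

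The restriction is severe, because the size of a decomposable network is exponential in its treewidth. However, the impossibility theorem requires the structure to survive from *every* compatible distribution, while an actual market visits only those reachable from its opening prices. Pennock and Xia therefore asked for natural sets of securities that keep a market inside a given structure without being structure preserving in this strong sense.

**Our contribution.** We first allow the network to have hidden variables. For markets with all single-variable securities and efficiently computable opening weights, we prove that a betting language runs on fixed polynomial-size networks if and only if its prices can be approximated in polynomial time (Theorem 1). The representation is exact, and its size does not depend on the number, magnitude or precision of the trades. The tables are computed to any inverse-polynomial accuracy, and prices are read off by sampling. Exact inference may remain hard. Examples include subset betting on rankings, and bets on pairs of variables in any graph, subject to a position limit.

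We then forbid hidden variables but allow four payoff values. For every bipartite graph $H$ of degree at most three, we give a market that takes a constant number of arithmetic operations per trade or price query. Simulating it by structure-preserving securities on a decomposable network requires size exponential in the treewidth of $H$, even with arbitrary new variables and a small constant error (Theorem 2).

Each result relaxes one feature of the model in [17]. We make no claim about the case with neither hidden variables nor multi-valued payoffs.

It is folklore that an approximate sampler can be wired into a network that is approximately correct. Exactness is harder, because the standard exact samplers either fail occasionally [14] or are fast only in expectation [8, 11], and a finite network can do neither. Feldman et al. [4] studied bounded-time generation with biased coins. We combine rejection sampling [11, 14] with the decomposition of Frank and Tardos [6], and add one coin that cancels the effect of failure.

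Our second construction is inspired by Sicherman dice [7]. Its lower bound follows the balanced-product method for sum-product networks (see [16], and [15] for a recent approximate version). The additional difficulty is that a payoff may be a sum of contributions from all over the network.

## 2 Preliminaries

### 2.1 LMSR-based Combinatorial Markets

A *market* has binary variables $X_1,\dots,X_n$, an opening weight $w:\{0,1\}^n\to\{0,1,2,\dots\}$, and securities $F_1,\dots,F_m:\{0,1\}^n\to\{0,1\}$. The weight and the securities are given by Boolean circuits, and the outcome set $\Omega=\{x:w(x)>0\}$ is nonempty. We require $F_i=X_i$ for $i\le n$, and write $F=(F_1,\dots,F_m)$.

If $q_i$ shares of $F_i$ are outstanding and the liquidity is $b$, put $\theta_i=q_i/(b\ln2)$. The *market price distribution* is
$$\Pr\nolimits_\theta(x)\propto w(x)\,2^{\theta\cdot F(x)},$$
and the price of $F_i$ is its expectation.

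A security with $i>n$ may carry a rational *position limit* $|\theta_i|\le B_i$. A *state* is any real vector $\theta$ that respects the limits. The *size* $s$ of the market is its description length plus $\lceil\sum_iB_i\rceil$, so $n\le m\le s$ and $w<2^s$. A *betting language* is any set of markets. For rational $\theta$, let $\langle\theta\rangle$ denote its length in binary.

**Definition 1** *A language is* approximately priceable *if a randomized algorithm, given a market, a rational state $\theta$ and $\epsilon\in(0,1)$, computes any requested price to within $\epsilon$ with probability at least $2/3$, in time polynomial in $s$, $\langle\theta\rangle$ and $1/\epsilon$.*

Taking medians reduces the error probability to $2^{-k}$ with $O(k)$ repetitions.

### 2.2 Bayesian Networks

A distribution on finite-valued variables is *compatible* with a directed acyclic graph (DAG) $G$ if it is a product of conditional probability tables (CPTs), one for each variable given its parents. The *size* of the network is its total number of CPT entries. A variable and its parents form a *family*. The DAG is *decomposable* if every family is a clique.

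Following [17], a security is *structure preserving* for $G$ if every trade in it takes every compatible distribution to a compatible one. We study a requirement tied to one market.

**Definition 2** *A DAG $G$ over $X_1,\dots,X_n$ and additional hidden variables* carries *a market if, for every state $\theta$, $\Pr_\theta$ is the marginal of a $G$-compatible distribution.*

**Definition 3** *A language* runs on Bayesian networks *if both conditions hold.*

1. *From each market one can compute, in time polynomial in $s$, a network structure of polynomial size that carries it.*
2. *Given a rational state $\theta$ and $\epsilon$, a randomized algorithm outputs CPTs that, with probability at least $2/3$, are entrywise within $\epsilon$ of CPTs representing $\Pr_\theta$ exactly. Its running time is polynomial in $s$, $\langle\theta\rangle$ and $1/\epsilon$.*

Throughout, the *distance* between two distributions is their total variation distance.

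### 2.3 A Market for Rankings

**Example 1** In *subset betting* on $N$ candidates, $X_{ij}$ indicates that candidate $i$ finishes in position $j$, and $w$ is the indicator of the permutation matrices. Traders may bet that a candidate finishes in a given set of positions, or that a position goes to one of a given set of candidates. Each such bet is a sum of securities $X_{ij}$, so it simply moves $\theta\in\mathbb R^{N\times N}$. Exact LMSR pricing for this language is #P-hard [2].

## 3 A Short Summary of the Market State

A state may involve arbitrarily large numbers whose small differences determine the prices. In this section we replace it, without error, by polynomially many bits and polynomially many coin biases.

We first record what approximate prices provide. A *prefix* $u$ assigns values to $X_1,\dots,X_{|u|}$. It is *live* if it extends to an outcome in $\Omega$.

**Lemma 1** *In an approximately priceable language, given a rational state $\theta$, a prefix $u$ and $\epsilon\in(0,1)$, one can compute an extension $x\in\{0,1\}^n$ of $u$ and a number $\hat p\ge2^{-n}$ in time polynomial in $s,\langle\theta\rangle,1/\epsilon,k$. If $u$ is live, then with probability at least $1-2^{-k}$ we have $\Pr_\theta(x\mid u)\ge4^{-n}$, and $\hat p$ is within a factor $1+\epsilon$ of $\Pr_\theta(x\mid u)$.*

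**Proof:** Put $\epsilon'=\epsilon/(16n)$. The odds against a live prefix $u$ are at most $2^{n+s+\|\theta\|_1}$. Let $R=\lceil n+s+\|\theta\|_1+\log_2(1/\epsilon')\rceil$, which has polynomially many bits. For $i\le|u|$, add $R$ to $\theta_i$ if $u_i=1$ and subtract $R$ otherwise. This preserves the distribution given $u$ and makes the probability of $u$ at least $1-\epsilon'$. A price query therefore estimates $\Pr_\theta(X_{|u|+1}=1\mid u)$ to within $2\epsilon'$.

Append a bit whose estimated probability is at least $1/2$, and repeat. Each chosen bit has true conditional probability at least $1/4$, and the ratio of this probability to its estimate lies in $[1-4\epsilon',1+4\epsilon']$. Let $\hat p$ be the product of the estimates. □

The next lemma is a rearrangement of the Frank–Tardos decomposition [6]. It uses simultaneous approximation: for $y\in\mathbb R^m$ there are an integer $1\le p\le2^{m^2}(m+1)^m$ and $g\in\mathbb Z^m$ with $\|py-g\|_\infty\le1/(m+1)$. Existence is Dirichlet's theorem. For rational $y$, the Lenstra–Lenstra–Lovász algorithm finds $p$ and $g$ in polynomial time (see [6]).

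**Lemma 2** *Every $\theta\in\mathbb R^m$ can be written as $\sum_{j=1}^m\mu_jh_j$, with real $\mu_j\ge0$ and integer vectors $h_j$ of $\mathrm{poly}(m)$ bits, so that for all $d\in\{-1,0,1\}^m$,*
$$\theta\cdot d\ge0\quad\Longrightarrow\quad h_j\cdot d\ge0\ \text{ for every }j.$$
*For rational $\theta$, this decomposition can be computed in polynomial time.*

**Proof:** Start with $r_1=\theta$. While $r_j\ne0$, apply simultaneous approximation to $r_j/\|r_j\|_\infty$ to obtain $p_j,g_j$, and set
$$\lambda_j=\|r_j\|_\infty/p_j,\qquad r_{j+1}=r_j-\lambda_jg_j.$$
Then $\|g_j\|_\infty=p_j$ and $\|r_{j+1}\|_\infty\le\lambda_j/(m+1)$. Every coordinate of $r_j$ that is zero or has maximum modulus vanishes in $r_{j+1}$. Hence there are at most $m$ rounds. For rational input, round $j$ multiplies the common denominator by at most $p_j$.

With $h_0=0$, define
$$h_j=(m+1)p_jh_{j-1}+g_j,\qquad \mu_j=\lambda_j-(m+1)\|r_{j+1}\|_\infty\ge0.$$
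Since $\|r_{j+1}\|_\infty=p_{j+1}\lambda_{j+1}$ before the last round, we have $\sum_j\mu_jh_j=\sum_j\lambda_jg_j=\theta$.

Suppose $\theta\cdot d\ge0$. If every $g_j\cdot d$ is zero, we are done. Otherwise let $j$ be the first index with $g_j\cdot d\neq0$. Then $\theta\cdot d=\lambda_j\,g_j\cdot d+r_{j+1}\cdot d$ and $|r_{j+1}\cdot d|<\lambda_j$, so $g_j\cdot d\ge1$. Thus $h_i\cdot d=0$ for $i<j$, and $h_j\cdot d\ge1$. Inductively, $h_i\cdot d\ge(m+1)p_i-mp_i\ge1$ for $i>j$. Finally, pad the decomposition with zeros to $m$ terms. □

Put $\eta=2^{-s}4^{-n-1}$.

**Lemma 3** *For each market there are integers $L,K$, with $L$ and $\log K$ polynomial in $s$, such that every state $\theta$ has a* summary *$z$ of $\mathrm{poly}(s)$ bits and* biases *$\rho_1,\dots,\rho_L\in[0,1]$ as follows.*

*The summary specifies an outcome $x^*\in\Omega$ and a rational state $\theta'$. From the market, $z$ and $x$, one can compute in polynomial time an integer $V(x)\ge0$ and a set $J(x)\subseteq\{1,\dots,L\}$. One can also compute a real number $v'(x)$ to within $2^{-k}$ in time $\mathrm{poly}(s,k)$. Writing*
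$$v(x)=\frac{V(x)}K\prod_{c\in J(x)}\rho_c,$$
*we have:*

- *(a) $v\propto\Pr_\theta$ and $v'\propto\Pr_{\theta'}$;*
- *(b) $v(x^*)\ge2^{-s}$, and $v(x)\le2^s$ for all $x$;*
- *(c) both $V(x)/K-v(x)$ and $v'(x)-v(x)$ lie in $[0,2^{-n}\eta]$.*

*If the language is approximately priceable and $\theta$ is rational, then $z$ and $k$ bits of each bias can be computed in time $\mathrm{poly}(s,\langle\theta\rangle,k)$, with probability at least $9/10$.*

**Proof:** Let $\theta^\circ$ be $\theta$ with its limited coordinates set to zero, and let $x^*$ maximize $\theta^\circ\cdot F$ on $\Omega$. Apply Lemma 2 to the unlimited coordinates. For each resulting term put
$$a_j(x)=h_j\cdot(F(x^*)-F(x)).$$
By Lemma 2, this is nonnegative on $\Omega$.

Each limited coordinate $i$ contributes one further term, with $\mu_j=|\theta_i|$. If $\theta_i\ge0$, let $h_j$ be the $i$th unit vector and $a_j=1-F_i$. Otherwise let $h_j$ be its negative and $a_j=F_i$.

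Now $\theta=\sum_{j=1}^m\mu_jh_j$. Each $a_j$ is a constant minus $h_j\cdot F$, and on $\Omega$ it takes integer values in $[0,2^\ell)$, where $\ell=\mathrm{poly}(m)$. Off $\Omega$, set $v=v'=V=0$ and $J=\emptyset$. On $\Omega$, set
$$v(x)=w(x)\,2^{-\sum_j\mu_ja_j(x)}.$$
Then $v\propto\Pr_\theta$, and (b) holds because $\sum_j\mu_ja_j(x^*)\le\sum_iB_i\le s$.

Let $L=m\ell$, $\Lambda=\lceil\log_2L\rceil+2s+3n+2$ and $K=2^{\Lambda L}$. Index the biases by pairs $c=(j,l)$ with $0\le l<\ell$. Let $J(x)$ contain $(j,l)$ when bit $l$ of $a_j(x)$ is one. Define
$$\sigma_c=2^{-\mu_j2^l},\qquad A_c=\lceil2^\Lambda\sigma_c\rceil,\qquad \rho_c=2^\Lambda\sigma_c/A_c,$$
$$V(x)=K\,w(x)\prod_{c\in J(x)}\frac{A_c}{2^\Lambda}.$$
Then $V(x)$ is an integer. Since $v(x)=w(x)\prod_{c\in J(x)}\sigma_c$, the formula for $v$ in the statement holds.

Obtain $\mu'_j$ by rounding $\min(\mu_j,\Lambda)$ down to a multiple of $2^{-\Lambda-\ell}$. Define $v'$ and $\theta'$ by using $\mu'_j$ in place of $\mu_j$. The vector $\theta'$ respects the limits, and (a) follows.

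For (c), note that $A_c/2^\Lambda-\sigma_c$ lies in $[0,2^{-\Lambda}]$. So does $2^{-\mu'_ja}-2^{-\mu_ja}$, for every integer $0\le a<2^\ell$. In a product of numbers in $[0,1]$, such errors at most add. Both differences in (c) are therefore nonnegative and at most $2^sL2^{-\Lambda}\le2^{-n}\eta$. The summary lists $x^*$ and all the $h_j,\mu'_j,A_c$.

It remains to find $x^*$ efficiently. Let $h$ be the sum of the vectors supplied by Lemma 2. Some outcome maximizes all the corresponding functions $h_j\cdot F$ simultaneously. Hence every maximizer of $h\cdot F$ does so, and also maximizes $\theta^\circ\cdot F$. In the state $\Lambda h$, any other outcome has probability at most $2^{s-\Lambda}<4^{-n}$. So Lemma 1, applied to this state and the empty prefix, returns a maximizer. □

## 4 Characterizing the Languages That Run on Bayesian Networks

We first build a procedure that samples exactly but may fail, and then remove the failure. For a prefix $u$, write $v(u)$ and $v'(u)$ for the sums over its extensions.

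**Lemma 4** *In an approximately priceable language, each market has a polynomial-size Boolean circuit, constructible in polynomial time, with the following property. Its inputs are a summary $z$, a string $\omega$, fair coins, and coins with the biases $\rho_c$, all coins being independent. For every state $\theta$ with summary $z$, at least $9/10$ of the strings $\omega$ are* good*: the circuit returns each $x$ with probability exactly $\alpha\Pr_\theta(x)$, for some $\alpha\ge1/10$, and otherwise reports failure.*

**Proof:** Given a prefix $u$, run Lemma 1 on $\theta'$ with $\epsilon=1/(3n)$, taking the random bits from $\omega$. If the returned $x$ has $w(x)=0$, put $\hat v(u)=0$. Otherwise compute an upper estimate of $v'(x)$ with error at most $2^{-n-1}\eta$, and multiply it by $(1+\epsilon)/\hat p$ to get $\hat v(u)$. For live $u$ we have $v'(u)=v'(x)/\Pr_{\theta'}(x\mid u)$. So when Lemma 1 succeeds,
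$$v'(u)\le\hat v(u)\le(1+1/n)\,v'(u)+\eta.\tag{1}$$
By a union bound with $k=n+5$, at least $9/10$ of the strings $\omega$ satisfy (1) for all prefixes at once. Fix such a string. The running time is $\mathrm{poly}(s)$, because $\theta'$ has $\mathrm{poly}(s)$ bits.

For $|u|=n$ put $U(u)=V(u)$. For $j=n-|u|\ge1$ put
$$U(u)=\left\lfloor K\left[(1+1/n)^j\,\hat v(u)+4^j\eta\right]\right\rfloor.$$
By (1), and by Lemma 3(c) when $j=0$,
$$U(u)\le K\left[(1+1/n)^{j+1}v'(u)+2\cdot4^j\eta\right].\tag{2}$$
Add (2) for the two children of $u$, and use $v'(u)\le\hat v(u)$ and integrality. This gives $U(u0)+U(u1)\le U(u)$. At the empty prefix, (2) and Lemma 3(b),(c) give
$$U(\emptyset)\le K\left[4v(\emptyset)+4\eta+2\cdot4^n\eta\right]\le5Kv(\emptyset).$$

Assign the integer interval $[0,U(\emptyset))$ to the empty prefix. Recursively divide the interval of $u$ into intervals of lengths $U(u0)$ and $U(u1)$, followed by an unused remainder.

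The circuit draws a uniform integer of $r=\lceil\log_2U(\emptyset)\rceil$ bits and follows the intervals containing it. If it reaches a full assignment $x$, and all coins in $J(x)$ show heads, it returns $x$. Otherwise it fails. The probability of returning $x$ is
$$2^{-r}V(x)\prod_{c\in J(x)}\rho_c=2^{-r}Kv(x).$$
This equals $\alpha\Pr_\theta(x)$, where $\alpha=2^{-r}Kv(\emptyset)\ge1/10$. The procedure takes worst-case time $\mathrm{poly}(s)$, so it can be compiled into a circuit. □

We call one run of this circuit a *trial*. We can now prove the main theorem.

**Theorem 1** *A betting language, in the sense of Section 2.1, runs on Bayesian networks if and only if it is approximately priceable.*

*In that case the networks can be taken to have binary variables with at most two parents each, and trades change only the CPTs of root variables. For rational states, all these CPTs but one can be computed to $k$ bits in randomized time $\mathrm{poly}(s,\langle\theta\rangle,k)$. The remaining one is a coin of bias at most $2^{-n}$.*

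**Proof:** For the "only if" part, compute the CPTs to within $\epsilon/(2S)$, where $S$ is the network size. Coupling the variables in topological order shows that the resulting distribution is within distance $\epsilon/2$ of an exact one. Forward sampling then estimates any price.

For the "if" part, fix a state $\theta$, its summary $z$ and a good string $\omega$. Put $T=7(2n+2s+4)$ and consider the following procedure, where $\gamma$ is chosen below.

**Algorithm 1:** ExactOutcome

1. Run $T$ independent trials. Let $y$ be the first outcome returned, or $x^*$ if all trials fail.
2. Toss a coin of bias $\gamma$, and run one more trial.
3. If $y=x^*$, the coin shows heads, and the last trial succeeds, output the outcome of that trial. Otherwise output $y$.

All trials in step 1 fail with probability $\delta=(1-\alpha)^T\le2^{-T/7}$. By Lemma 3(b), the probability that $y=x^*$ is
$$\beta=(1-\delta)\Pr\nolimits_\theta(x^*)+\delta\ \ge\ \Pr\nolimits_\theta(x^*)\ \ge\ 2^{-n-2s}.$$
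Choose
$$\gamma=\frac{\delta}{\alpha\beta}\le10\cdot2^{\,n+2s-T/7}\le2^{-n}.$$
Each $x\ne x^*$ is then output with probability
$$(1-\delta)\Pr\nolimits_\theta(x)+\beta\gamma\alpha\Pr\nolimits_\theta(x)=\Pr\nolimits_\theta(x).$$
The algorithm always outputs an outcome, so the probability of $x^*$ is correct as well.

Compile Algorithm 1 into a Boolean circuit of fan-in two, and let $G$ be its graph, with outputs $X_1,\dots,X_n$. The gates have fixed deterministic CPTs. The roots are the coins and the bits of $z$ and $\omega$, the latter having CPT entries 0 and 1. The graph depends only on the market, and we have shown that it carries the market.

For a rational state, Lemma 3 supplies $z$ and the biases $\rho_c$, and a random $\omega$ is good with probability at least $9/10$. Both steps succeed with probability at least $4/5$.

It remains to approximate $\gamma$. If $\epsilon\ge2^{-n}$, output 0. Otherwise we can afford to enumerate all $2^n<1/\epsilon$ assignments and compute $v(\emptyset)$, and from it $\alpha,\beta,\delta$ and $\gamma$. Since $\alpha\beta\ge2^{-n-2s}/10$, a precision of $\mathrm{poly}(s,\log(1/\epsilon))$ bits suffices. □

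The "only if" argument needs neither a fixed graph nor an exact representation. So any accurate approximate updating method can be converted into an exact representation.

**Corollary 1** *Suppose that, given a market in a language, a rational state $\theta$ and $\epsilon$, one can construct some Bayesian network whose marginal is within distance $\epsilon$ of $\Pr_\theta$, in time $\mathrm{poly}(s,\langle\theta\rangle,1/\epsilon)$. Then the language runs on Bayesian networks.*

We next give two natural sets of securities to which the theorem applies.

**Corollary 2** *Subset betting on $N$ candidates is carried by a network of size polynomial in $N$. Every decomposable network that carries it, even with hidden variables, has size $2^{\Omega(N)}$.*

**Proof:** Subtracting a constant from a row or column of $\theta$ does not change $\Pr_\theta$. Using an optimal dual solution of the assignment problem, we may therefore assume that $\theta\le0$, with equality along some permutation. The total weight is then at least one. Rounding each $2^{\theta_{ij}}$ to within $\epsilon/(10N\cdot N!)$ changes each price by less than $\epsilon/2$. The resulting prices are ratios of permanents of nonnegative rational matrices, and such permanents have a fully polynomial randomized approximation scheme [12]. Theorem 1 applies.

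In a decomposable network of size $S$, eliminating variables in reverse topological order computes $\mathbb E\prod_{ij}t_{ij}^{X_{ij}}$ with $\mathrm{poly}(S)$ additions and multiplications and nonnegative constants. At $\theta=0$ this polynomial is $\mathrm{per}(t)/N!$. Computing the permanent in this way requires $2^{\Omega(N)}$ operations [13]. □

**Corollary 3** *Consider markets with uniform opening weights, unlimited single-variable securities, and securities $X_i\wedge X_j$ on the edges of an arbitrary graph of maximum degree $\Delta$, each with limit $4/\Delta$. This language runs on Bayesian networks.*

**Proof:** The logistic function is $1/4$-Lipschitz. Hence changing one neighbor changes the conditional probability of a variable by at most $(\ln2)/\Delta$, whatever the single-variable positions are. Since $\ln2<1$, path coupling [1] shows that Gibbs sampling comes within distance $\epsilon$ of $\Pr_\theta$ in $O(n\log(n/\epsilon))$ steps. So the language is approximately priceable. □

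## 5 Network Structures without Hidden Variables

In this section securities may have real payoffs. A trade in a security $Y$ multiplies the weight of each outcome by $t^Y$, for some $t>0$. We call the security that pays the value of a variable its *index security*.

Consider a two-layer network with positive CPTs, roots $X_u$, and integer-valued leaves $Y_e$ whose parents are roots. Write $g_e(t\mid x)=\mathbb E[t^{Y_e}\mid x]$ for the generating function of the opening CPT of $Y_e$.

**Proposition 1** *All sequences of trades in index securities keep this distribution compatible with its DAG if and only if, for every $e$ and $t>0$, the function $g_e(t\mid\cdot)$ is a product of functions of single parents. In that case a trade in $Y_e$ changes only the CPTs of $Y_e$ and its parents.*

**Proof:** After trading, the distribution is proportional to
$$\Big[\prod_u\Pr(x_u)\,t_u^{x_u}\prod_eg_e(t_e\mid x)\Big]\cdot\prod_e\frac{\Pr(y_e\mid x)\,t_e^{y_e}}{g_e(t_e\mid x)}.$$
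The fractions are valid CPTs, so the distribution is compatible exactly when the bracket makes the roots independent. The stated condition ensures this. Trading $Y_e$ alone shows that it is necessary. □

The factors of $g_e$ need not be generating functions of probability distributions. The following example exploits this.

**Example 2** Let $H$ be a bipartite graph without isolated vertices. Each vertex $u$ has a uniform binary root $X_u$. Each edge $e$ has a leaf $Y_e\in\{0,1,2,3\}$, whose parents are its left and right endpoints. One may think of $Y_e$ as the goals scored by an attack against a defense, each in one of two conditions. The CPT is:

| left, right | $Y_e=0$ | $Y_e=1$ | $Y_e=2$ | $Y_e=3$ |
|---|---|---|---|---|
| 0, 0 | 6/18 | 1/18 | 7/18 | 4/18 |
| 0, 1 | 8/18 | 2/18 | 5/18 | 3/18 |
| 1, 0 | 3/18 | 5/18 | 2/18 | 8/18 |
| 1, 1 | 4/18 | 7/18 | 1/18 | 6/18 |

Row $(a,a')$ has generating function $\varphi_a(t)\psi_{a'}(t)/18$, where
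$$\varphi_0=2+t,\quad\varphi_1=1+2t,\quad\psi_0=3-t+4t^2,\quad\psi_1=4-t+3t^2.$$
By Proposition 1, a trade in an index security changes at most three CPTs. The roots remain independent, so each price can also be read from at most three CPTs. Both operations take a constant number of arithmetic steps, whatever $H$ is.

One might suspect that this is a decomposable market written in the wrong variables. We show that it is not.

**Definition 4** *A* decomposable simulation with error $c$ *consists of a decomposable network over any finite-valued variables, and real-valued structure-preserving securities $(Y'_e)$ for it, whose joint distribution is within distance $c$ of the opening distribution of $(Y_e)$.*

**Theorem 2** *There is a constant $c>0$ such that, whenever $H$ has maximum degree at most three, every decomposable simulation of Example 2 with error $c$ has size at least $2^{c\cdot\mathrm{tw}(H)}$, where $\mathrm{tw}$ denotes treewidth.*

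Subdividing each edge of a cubic expander gives a bipartite graph whose treewidth is linear in its number of vertices. For such graphs, the bound is exponential in the size of the market.

To prove the theorem, we first show that a payoff cannot be divided among independent sources. At the opening, every $Y_e$ has the distribution $\nu$ with generating function
$$(1+t)(7-2t+7t^2)/24.\tag{3}$$
Call two edges with a common endpoint a *pair*. Changing either parent shifts the conditional mean of $Y_e$ by $1/3$, so the payoffs in a pair have covariance $1/36$. Thus neither of the two possible distributions of a pair is a product.

Fix $\xi>0$ so small that both pair distributions are at distance more than $5\xi$ from every product distribution, and every value of $\nu$ has probability less than $1-4\xi$. This is possible because a distribution within distance $d$ of a product is within $3d$ of the product of its own marginals. Call a random variable *active* if each of its values has probability less than $1-\xi$.

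**Lemma 5** *There is $\zeta\in(0,\xi]$ with the following property. If a sum of two or three independent finite-valued real random variables has distribution within $\zeta$ of $\nu$, then exactly one summand is active.*

**Proof:** If none is active, the sum has a value of probability at least $1-3\xi$, which contradicts the choice of $\xi$. Adding an independent variable to an active one leaves it active. So it suffices to exclude sums $A+B$ with both terms active.

Suppose that such sums converge to $\nu$. By averaging, $B$ has a value $b_0$ for which $A+b_0\in\{0,1,2,3\}$ with probability tending to one. Replace $(A,B)$ by $(A+b_0,B-b_0)$. Then also $B\in\{-3,\dots,3\}$ with probability tending to one.

Along a subsequence, $A$ and $B$ converge to nonconstant integer-valued variables whose independent sum has distribution $\nu$. This factors (3) into two nonconstant polynomials with nonnegative coefficients. That is impossible, because $7-2t+7t^2$ is irreducible over the reals and has coefficients of both signs. □

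**Proof of Theorem 2:** Take a simulation of size $S$ and error $c\le\zeta/8$. Let $\Gamma$ be the line graph of $H$, and put
$$\kappa=\lceil36\,\zeta^{-2}\ln(24S^4)\rceil.$$
We will prove that $\mathrm{tw}(\Gamma)\le3\kappa$. Replacing edges by their endpoints in a tree decomposition gives $\mathrm{tw}(H)\le2\,\mathrm{tw}(\Gamma)+1$. Since $S\ge2$, the theorem then follows for small enough $c$.

Suppose that $\mathrm{tw}(\Gamma)>3\kappa$. By the standard separator bound for treewidth [5, Chapter 11], $\Gamma$ has a set $W$ of $2\kappa+1$ vertices such that deleting any $\kappa$ or fewer vertices leaves a component containing more than half of $W$.

*Step 1: a Markov tree.* Trade $Y'_e$ starting from the uniform distribution. The result is positive and compatible, so taking logarithms shows that $Y'_e$ is a sum of functions of single families.

Let $Z_i$ be the value of the $i$th family, in topological order. By decomposability, all parents of a variable lie in the family of its last parent. Hence the $Z_i$ form a Bayesian network on a forest. By adding a constant root, copies of nodes, and constant leaves, we turn this forest into a tree in which each internal node has two children. The tree has at most $3S$ nodes, each with at most $S$ values.

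We can write the payoff vector as $Y'=\sum_if_i(Z_i)$. Let $A_i$ be the part of this sum contributed by the subtree rooted at $i$.

*Step 2: a walk down the tree.* Call $(i,\sigma)$ *heavy* if, given $Z_i=\sigma$, more than half of the coordinates of $A_i$ indexed by $W$ are active. The root is heavy, because each $Y'_e$ is within distance $\xi$ of $\nu$. A leaf is never heavy.

Start at the root. At each step, reveal the values of both children and move to the first heavy one. Stop when neither is heavy.

Let $D$ be the event that $Y'$ takes a value $y$ with $\Pr(Y'=y)>2\Pr(Y=y)$. Then $\Pr(D)\le2c$. The probability of $D$ given the revealed history is a nonnegative martingale. By Doob's inequality, with probability at least $1-4c/\zeta\ge1/2$ it never exceeds $\zeta/2$.

Record the stopping node, its value, and the values of its children. There are at most $3S^4$ possible records. Hence some record $(i,\sigma,\sigma_1,\sigma_2)$ occurs, with the martingale never exceeding $\zeta/2$, with probability at least $1/(6S^4)$.

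Consider the histories that arrive at $(i,\sigma)$ and give $D$ probability at most $\zeta/2$ both before and after the values $\sigma_1,\sigma_2$ are appended. Let $E$ be their union. Let $E'$ be the event that $E$ holds and the children $i_1,i_2$ of $i$ take the values $\sigma_1,\sigma_2$. Both events have probability at least $1/(6S^4)$. Given either of them, $D$ has probability at most $\zeta/2$.

Put $O=Y'-A_i$. The event $E$ depends only on $Z_i$ and on nodes outside the subtree of $i$. The Markov property therefore gives two facts.

- Given $E$, the vectors $O$ and $A_i$ are independent, and $A_i$ has its distribution given $Z_i=\sigma$.
- Given $E'$, the vectors $O,A_{i_1},A_{i_2}$ are independent and sum to $Y'$ up to a constant. The distribution of $O$ is the same as under $E$, and each $A_{i_j}$ has its distribution given $Z_{i_j}=\sigma_j$.

*Step 3: few pairs are distorted.* Fix one of the events $E,E'$. Call a pair *bad* if its distribution under $Y'$, given this event, is at distance more than $\zeta$ from its distribution under $Y$.

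Condition further on the complement of $D$. This moves the distribution of $Y'$ by at most $\zeta/2$, and makes it pointwise at most $24S^4$ times that of $Y$. Its Kullback–Leibler divergence from the distribution of $Y$ is thus at most $\ln(24S^4)$.

Take a maximal collection of bad pairs that are vertex-disjoint in $H$. These pairs are independent under $Y$, so the divergence is at least the sum of their marginal divergences. By Pinsker's inequality, each contributes at least $\zeta^2/2$. The collection therefore has at most $2\zeta^{-2}\ln(24S^4)$ members.

Delete all edges of $H$ that touch a vertex of the collection, at most nine for each member. By maximality, every bad pair loses an edge. Doing this for both $E$ and $E'$ deletes at most $\kappa$ vertices of $\Gamma$. Let $C$ be the remaining component that contains more than half of $W$. It has at least two vertices, and contains no pair that is bad for either event.

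*Step 4: the contradiction.* Condition on $E'$. By Lemma 5, each $e\in C$ is active in exactly one of $O,A_{i_1},A_{i_2}$, which we call its *owner*.

Suppose that adjacent $e,f\in C$ have different owners. With probability at least $1-4\xi$, their four inactive summands all take their most likely values. Then $(Y'_e,Y'_f)$ is within distance $4\xi$ of a product distribution, so $(Y_e,Y_f)$ is within $5\xi$ of one. This contradicts the choice of $\xi$. Hence all of $C$ has the same owner.

Neither child is heavy, so that owner is $O$. On the other hand, $(i,\sigma)$ is heavy, so some $e\in C\cap W$ is active in $A_i$ given $Z_i=\sigma$. Given $E$, the payoff $Y'_e$ is then a sum of two independent active variables, and its distribution is within $\zeta$ of $\nu$. This contradicts Lemma 5. □

## 6 Future Work

The networks of Theorem 1 contain a pricing algorithm as a subcircuit, so they are large. How small can a network for subset betting be? Can the theorem be extended to markets that omit some single-variable securities? Example 2 uses four payoff values because it needs a generating function with a factor of mixed signs. Do three values already give an exponential gap? Finally, it would be useful to know how well tables that satisfy Proposition 1 fit real data, since they support exact pricing and updating regardless of treewidth.
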